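\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\def\H{\mathcal{H}}
\def\B{\mathfrak{B}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Ran}{\mathrm{Ran}\,}
\newcommand{\Cea}{C_{\mathrm{ea}}}
\newcommand{\Esq}{E_{\mathrm{sq}}}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Discontinuity of the capacity of one quantum channel to simulate another}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical and quantum capacities of a finite-dimensional channel are the rates at which it simulates noiseless channels, and both are continuous. We show that continuity can fail when the simulated channel is noisy and the parties share randomness but no entanglement.

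Our tool is an inequality for tensor powers of a channel of full Choi rank. It is uniform in the number of copies and holds for entangled inputs.

We apply it to a class of channels which we call rigid. This class contains the nontrivial erasure and amplitude damping channels, and an open dense part of the boundary of the set of all channels on $\mathbb{C}^d$, $d\geq2$. For each rigid $\Psi$ there is $c>0$ such that no channel of full Choi rank within distance $c$ of $\Psi$ can simulate $\Psi^{\otimes n}$ with vanishing error from $(1+c)n$ parallel uses and $cn$ noiseless qubits.

For the amplitude damping channel with damping probability in $[1/2,1)$, arbitrarily weak depolarizing noise lowers the capacity to simulate the original channel from $1$ to $0$. Free forward classical communication leaves it at $0$.
\end{abstract}

\section{Introduction and preliminaries}

The basic capacities of a quantum channel depend continuously on the channel. Leung and Smith \cite{LS} proved this with bounds involving the output dimension, and Shirokov \cite{Sh} with bounds involving only the input dimension. Recently Schmitt and Sutter \cite{SS} proved continuity of the distillable entanglement, and Singh and Wilde \cite{SW} derived from it continuity of the two-way assisted quantum capacity. The proof in \cite{SS} is operational: close bipartite states can be converted into each other by LOCC at a small rate of additional entanglement.

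One may ask whether the bounds of \cite{LS,Sh} have a similar explanation. If $\Phi$ is close to $\Psi$, can one simulate $\Psi^{\otimes n}$ by about $n$ uses of $\Phi$ and a few noiseless qubits? This is a question about the capacity $C(\Phi\rightarrow\Psi)$ of one channel to simulate another, introduced by Bennett, Shor, Smolin and Thapliyal \cite{BSST}. The classical and quantum capacities are its values at noiseless $\Psi$. For classical channels with shared randomness it is the ratio of the Shannon capacities \cite{BSST}. For quantum channels with arbitrary shared entangled states it is the ratio of the entanglement-assisted capacities \cite{QRST,BCR}. In both cases the answer is positive. Classical channels with limited shared randomness are studied in \cite{HYBGA}.

We prove that for quantum channels with shared randomness and no shared entanglement the answer is negative. Thus the basic capacities are continuous although close channels need not be nearly interconvertible. Discontinuous rates are known for other tasks, such as blind compression \cite{KI} and coherence distillation \cite{M}. In our problem the usual converse bounds, which are ratios of capacities, cannot reveal a jump, precisely because of \cite{LS,Sh}.\smallskip

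Section 2 contains the main tool, an inequality for tensor powers of a channel of full Choi rank (Proposition \ref{key}). Section 3 introduces rigid channels. They include the nontrivial erasure and amplitude damping channels and an open dense part of the boundary of the set of channels on $\mathbb{C}^d$, $d\geq 2$.\smallskip

In Section 4 we show that, for rigid $\Psi$, the capacity $C(\Phi\rightarrow\Psi)$ stays bounded away from $1$ on all channels $\Phi$ of full Choi rank near $\Psi$ (Theorem \ref{main}). A small rate of interactive quantum communication before and after the parallel uses of $\Phi$ does not help. The gap is obtained by compactness and is not explicit.\smallskip

Section 5 gives an explicit bound in the case where $\Psi$ is an extreme channel and the simulating channel is a depolarized degradable or antidegradable channel (Theorem \ref{ext}). This bound allows free forward classical communication and shows that the capacity can jump from $1$ to $0$. We do not treat free two-way classical communication or feedback between the channel uses.\medskip

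All systems are finite-dimensional, $d_A=\dim\H_A$, and logarithms are binary. We write $\B(\H)$ for the algebra of operators on $\H$ and omit identity factors. The dual of a channel $\Phi$ is $\Phi^*$, and a complementary channel is $\widehat{\Phi}$. A channel has \emph{full rank} if its Choi matrix is positive definite; these channels form the interior of the set of all channels. The channel $\mathcal{T}_B$ maps every state to $I_B/d_B$.

We use the standard notation $H(A|B)$ and $I(A\!:\!B|C)$ for the conditional entropy and the conditional mutual information. For $\Phi:A\rightarrow B$ let $I(\Phi,\rho)$ be the value of $I(R\!:\!B)$ obtained by applying $\Phi$ to a purification of $\rho$ on $RA$. Then
\begin{equation}\label{dual}
\Cea(\Phi)=\max_{\rho}I(\Phi,\rho),\qquad I(\Phi,\rho)+I(\widehat{\Phi},\rho)=2H(\rho).
\end{equation}

An \emph{$(n,N,m)$-protocol} simulating $\Psi$ by $\Phi$ is defined as follows. Alice receives $n$ input systems of $\Psi$. She and Bob share unlimited randomness and perform arbitrary local operations. They exchange at most $m$ noiseless qubits, in any direction and in any number of rounds. At one moment of the protocol Alice sends $N$ systems to Bob through $\Phi^{\otimes N}$. At the end Bob outputs systems $O_1,\dots,O_n$. The \emph{error} is the diamond norm distance from the resulting channel to $\Psi^{\otimes n}$. By Carath\'eodory's theorem we may assume that the shared randomness takes finitely many values.

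The capacity $C(\Phi\rightarrow\Psi)$ is the supremum of $\lim n/N$ over sequences of $(n,N,0)$-protocols with $n\rightarrow\infty$ and vanishing error (it is $0$ if there are none). It does not exceed $\Cea(\Phi)/\Cea(\Psi)$, so $C(\Psi\rightarrow\Psi)=1$ for every nonconstant $\Psi$.\smallskip

We need three known facts. Put $g(x)=(1+x)\log(1+x)-x\log x$.\smallskip

\noindent(A) \emph{Continuity bounds.} If $\frac12\|\omega_{RC}-\omega'_{RC}\|_1\leq x$, then the values of $H(R|C)$ at these states differ by at most $2x\log d_R+g(x)$ \cite{AF,W}. If two channels from $A$ to $B$ at diamond norm distance $x^2$ are applied to the same state of $AC$, then the values of $I(B\!:\!C)$ differ by at most $2x\log(2d_A)+2g(x)$ \cite[Proposition 3]{Sh}.\smallskip

\noindent(B) \emph{Continuity of dilations} \cite{KSW}. Given a Stinespring isometry of $\Phi$, one can enlarge its environment and find a Stinespring isometry of $\Psi$ within distance $\|\Phi-\Psi\|_{\diamond}^{1/2}$ of it.\smallskip

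\noindent(C) \emph{The Fawzi--Renner theorem} \cite{FR}. For any state $\omega_{ABC}$ there is a channel $\mathcal{R}:C\rightarrow BC$ with $\|\omega_{ABC}-\mathcal{R}(\omega_{AC})\|_1\leq2\sqrt{I(A\!:\!B|C)_{\omega}}$.\smallskip

The next lemma is a variant of the telescopic argument of \cite{LS,Sh}.

\begin{lemma}\label{tel}
Let $\Phi:A\rightarrow B$ and $\mathcal{D}:B\rightarrow Z$ be channels. Put $\Lambda=\mathcal{D}\circ\Phi$ and $\Delta(\Phi,\Lambda)=\max_{\rho}[I(\Phi,\rho)-I(\Lambda,\rho)]$. If $\Phi^{\otimes N}$ and $\Lambda^{\otimes N}$ are applied to the same state of $RMA^N$, then
$$
I(R\!:\!B^N|M)-I(R\!:\!Z^N|M)\leq N\Delta(\Phi,\Lambda).
$$
In particular, $I(R\!:\!B^N|M)\leq N\Cea(\Phi)$.
\end{lemma}

\emph{Proof.} Replace the systems $B_j$ by $Z_j$ one at a time. Step $j$ decreases the information by $I(R\!:\!B_j|X)-I(R\!:\!Z_j|X)$, where $X$ consists of $M$ and the other outputs. Let $\rho_j$ be the state of $A_j$ and let $P$ purify $RXA_j$. Then
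$$
I(\Phi,\rho_j)=I(X\!:\!B_j)+I(R\!:\!B_j|X)+I(P\!:\!B_j|RX),
$$
and the same identity holds for $\Lambda$ and $Z_j$. The first and third terms do not increase under $\mathcal{D}$. Hence the decrease is at most $I(\Phi,\rho_j)-I(\Lambda,\rho_j)$. For the last assertion take $Z$ trivial. $\square$

\section{An inequality for tensor powers of a channel of full rank}

Let $\Theta:A\rightarrow BE$ be a channel with Stinespring isometry $V:\H_A\rightarrow\H_{BED}$. For auxiliary systems $S_1,S_2$ put $V_N=V^{\otimes N}\otimes I_{S_1S_2}$.

Suppose that an input vector $\psi$ almost never triggers some test on $B^NS_1$. An operator $X$ on $E^NS_2$ cannot change this, since it commutes with the test. We show that, for $\Theta$ of full rank, the corresponding input operator $V_N^*XV_N$ cannot change it either.

\begin{property}\label{key}
Let $\Theta$ have full rank. There is $\kappa>0$, depending only on $\Theta$, such that
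\begin{equation}\label{key+}
\|YV_NV_N^*XV_N\psi\|\leq\|YV_N\psi\|^{\kappa}
\end{equation}
for all $N,S_1,S_2$, every unit vector $\psi\in\H_{A^NS_1S_2}$, every contraction $X$ on $\H_{E^NS_2}$ and every contraction $Y$ from $\H_{B^NS_1}$ to any Hilbert space.
\end{property}

For us this inequality takes the place of reverse hypercontractivity \cite{MOS,BDR}, whose tensorized forms concern product reference states. The operator $K_{\Xi}$ below is modelled on the one used to tensorize maximal correlation \cite{Wit,Be}.\smallskip

\emph{Proof.} Let $\mathcal{F}$ be the complex affine space of linear maps $\Xi:\B(\H_{BE})\rightarrow\B(\H_A)$ that agree with $\Theta^*$ on all operators $b\otimes I_E$ and $I_B\otimes e$. It contains $\Theta^*$ and the map
$$
\Xi_0(b\otimes e)=V^*bVV^*eV.
$$
Put $\Xi_N=\Xi^{\otimes N}\otimes\id_{S_1S_2}$. Fix a unit vector $\phi$ and consider the polynomial
$$
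f(\Xi)=\langle\phi|\,\Xi_N(Y^*Y\otimes X)|\psi\rangle,\qquad\Xi\in\mathcal{F}.
$$
We will bound $f$ on a complex domain, show that it is small at the real points near $\Theta^*$, and deduce that it is small at $\Xi_0$.\smallskip

Let $\{|k\rangle\}$ be an orthonormal basis of $\H_A$. For operators $x_k\in\B(\H_{BE})$ we have
$$
\Bigl\|\sum_kx_kV|k\rangle\Bigr\|^2=\sum_{k,l}\Tr\,x_k\Theta(|k\rangle\langle l|)x_l^*.
$$
Since $\Theta$ has full rank, the map $x\otimes\alpha\mapsto xV\alpha$ is therefore injective on $\B(\H_{BE})\otimes\H_A$. Let $\mathcal{L}_B$ and $\mathcal{L}_E$ be the spans of the vectors $bV\alpha$ and $eV\alpha$ respectively. Injectivity has two consequences. First, $\mathcal{L}_B\cap\mathcal{L}_E=\Ran V$. Second, for each $\Xi\in\mathcal{F}$ the formula
$$
\langle b^*V\alpha|K_{\Xi}|eV\alpha'\rangle=\langle\alpha|\,\Xi(b\otimes e)|\alpha'\rangle
$$
defines an operator $K_{\Xi}:\mathcal{L}_E\rightarrow\mathcal{L}_B$ which is affine in $\Xi$. We extend it by zero to $\H_{BED}$.

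By the definition of $\mathcal{F}$, both $K_{\Xi}$ and $K_{\Xi}^*$ fix every vector of $\Ran V$. So $K_{\Xi}=VV^*+K_{\Xi}^0$, where $K^0_{\Xi}$ acts in $(\Ran V)^{\perp}$. Since $\Xi(b\otimes e)=V^*bK_{\Xi}eV$, linearity gives
$$
f(\Xi)=\langle\phi|V_N^*\,Y^*Y\,K_{\Xi}^{\otimes N}XV_N|\psi\rangle.
$$
Hence $|f|\leq1$ on the convex open set $\mathcal{G}=\{\Xi\in\mathcal{F}:\|K_{\Xi}^0\|<1\}$. This set contains $\Xi_0$, for which $K^0=0$. It also contains $\Theta^*$. Indeed, $K^0_{\Theta^*}$ is the product of the projectors onto $\mathcal{L}_B\ominus\Ran V$ and $\mathcal{L}_E\ominus\Ran V$, and these finite-dimensional subspaces intersect trivially.\smallskip

Write $\Xi_0-\Theta^*=\Upsilon_1+i\Upsilon_2$, where $\Upsilon_1$ and $\Upsilon_2$ preserve Hermiticity. Both maps vanish on all $b\otimes I_E$ and $I_B\otimes e$. Put
$$
F(z_1,z_2)=f(\Theta^*+z_1\Upsilon_1+z_2\Upsilon_2).
$$
Then $|F|\leq1$ on a convex open set $\mathcal{U}\subseteq\mathbb{C}^2$ which contains $(0,0)$ and $(1,i)$ and depends only on $\Theta$.

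As $\Theta$ has full rank, there is $r>0$, depending only on $\Theta$, such that the unital map $\Xi=\Theta^*+z_1\Upsilon_1+z_2\Upsilon_2$ is completely positive for $z_1,z_2\in[-r,r]$. For these points the Kadison--Schwarz inequality gives
$$
|F(z_1,z_2)|^2\leq\langle\psi|\,\Xi_N((Y^*Y)^2\otimes X^*X)|\psi\rangle\leq\langle\psi|\,\Xi_N(Y^*Y\otimes I)|\psi\rangle=t^2,
$$
where $t=\|YV_N\psi\|\leq1$.

We use the two-constants theorem \cite{Ran} in the following form. Let a holomorphic function be bounded by $1$ in a plane domain and by $t$ on a segment in this domain. Then on any compact subset it is bounded by $t^{a}$, where $a>0$ depends only on the domain, the segment and the subset.

Apply this theorem in $z_1$, for small real $z_2$, and then in $z_2$. It shows that $|F|\leq t^{a}$ in a complex neighbourhood of $(0,0)$. Apply it once more to the function $z\mapsto F(z,iz)$ on the convex domain $\{z:(z,iz)\in\mathcal{U}\}$. We get $|f(\Xi_0)|=|F(1,i)|\leq t^{2\kappa}$, where $\kappa>0$ depends only on $\Theta$.

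Since $\phi$ is arbitrary, $\|V_N^*Y^*YV_N\xi\|\leq t^{2\kappa}$ for $\xi=V_N^*XV_N\psi$. Taking the inner product with $\xi$ yields (\ref{key+}). $\square$

\section{Rigid channels}

\subsection{Definition and examples}

Denote by $\mathcal{K}_{\Psi}$ the linear span of the Kraus operators of a channel $\Psi:A\rightarrow B$. Call a projector $P$ on $\H_B$ a \emph{flag} if it commutes with all outputs of $\Psi$ and $\Psi^*(P)\in\mathbb{C}I_A$. The projectors $0$ and $I_B$ are always flags.

\begin{definition}
A channel $\Psi$ is \emph{rigid} if
\begin{itemize}
\item[(a)] $\Psi$ is injective as a linear map, $\Psi(I_A)>0$, and $\widehat{\Psi}$ is not constant on states;
\item[(b)] every projector $P$ with $P\mathcal{K}_{\Psi}\subseteq\mathcal{K}_{\Psi}$ is a flag.
\end{itemize}
\end{definition}

\begin{lemma}\label{examples}
Let $d\geq2$. The following channels are rigid:
\begin{itemize}
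\item the erasure channel on $\mathbb{C}^d$ with erasure probability in $(0,1)$;
\item the qubit amplitude damping channel with damping probability $\gamma\in(0,1)$;
\item all channels in a relatively open dense subset of the boundary of the set of channels with $\H_A=\H_B=\mathbb{C}^d$.
\end{itemize}
\end{lemma}

\emph{Proof.} In the first two cases (a) is clear. Let $P\mathcal{K}_{\Psi}\subseteq\mathcal{K}_{\Psi}$.

For the erasure channel $\mathcal{K}_{\Psi}$ consists of the operators $a\iota+|e\rangle\langle v|$, where $\iota$ embeds $\H_A$ in $\H_B$ and $e$ is the erasure vector. The operator $P|e\rangle\langle v|$ has rank at most one, so $Pe\in\mathbb{C}e$. It follows that $P\iota\in\mathbb{C}\iota$, and $P$ is a flag.

For the amplitude damping channel $\mathcal{K}_{\Psi}$ is spanned by $K_0=\mathrm{diag}(1,\sqrt{1-\gamma})$ and $K_1=\sqrt{\gamma}\,|0\rangle\langle1|$. The inclusion $PK_0\in\mathcal{K}_{\Psi}$ makes $P$ upper triangular with equal diagonal entries. So $P$ is $0$ or $I_B$.

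In the third case consider the injective channels for which $\mathcal{K}_{\Psi}$ is the orthogonal complement of a single invertible operator $L$. They form a relatively open subset of the boundary. They satisfy (a), being bijective and not unitary. If $P\mathcal{K}_{\Psi}\subseteq\mathcal{K}_{\Psi}$, then $PL\in\mathbb{C}L$, so $P$ is $0$ or $I_B$.

To prove density, let $J_0$ be the Choi matrix of the map $\rho\mapsto I\,\Tr\rho-\rho/d$. This completely positive map is injective and has $L=I$. The matrices $GJ_0G^*$, $G\in GL(d^2,\mathbb{C})$, are dense among singular positive matrices. Injectivity of the corresponding map and invertibility of $L$ fail only on zero sets of real-analytic functions of $G$ which do not vanish at $G=I$. As the group is connected, every boundary channel is a limit of completely positive maps $\Psi'$ with both properties. Multiplying the Kraus operators of $\Psi'$ on the right by $\Psi'^*(I)^{-1/2}$ turns $\Psi'$ into a channel and preserves these properties and the limit. $\square$\medskip

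\begin{lemma}\label{opt}
Let $\Psi$ be injective. Then $I(\Psi,\rho)$ has a unique maximizer $\rho_*$, and $\rho_*>0$. If $\omega^k$ are states of $AC_k$ such that $I(B\!:\!C_k)_{\Psi(\omega^k)}\rightarrow\Cea(\Psi)$, then $H(A|C_k)_{\omega^k}\leq-H(\rho_*)+o(1)$.
\end{lemma}

\emph{Proof.} Suppose there are two maximizers. Mix their purifications and give the label to the reference system. Since the two output states differ, the mutual information between $B$ and the reference exceeds $\Cea(\Psi)$, contrary to Lemma \ref{tel}.

Suppose $\rho_*$ is singular. Let $\sigma$ be a state supported in its kernel and let $\rho_t=(1-t)\rho_*+t\sigma$. By first-order perturbation theory,
$$
H(\rho_t)=H(\rho_*)-t\log t+O(t),\qquad H(\widehat{\Psi}(\rho_t))=H(\widehat{\Psi}(\rho_*))-wt\log t+O(t),
$$
where $w$ is the weight of $\widehat{\Psi}(\sigma)$ on the kernel of $\widehat{\Psi}(\rho_*)$. If $w=1$, then $\Psi(|u\rangle\langle v|)=0$ for $u$ and $v$ in the supports of $\rho_*$ and $\sigma$. So $w<1$. By concavity $H(\Psi(\rho_t))\geq H(\Psi(\rho_*))-O(t)$. Hence $I(\Psi,\rho_t)=H(\rho_t)+H(\Psi(\rho_t))-H(\widehat{\Psi}(\rho_t))$ exceeds $I(\Psi,\rho_*)$ for small $t>0$, a contradiction.

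For the last assertion extend $\omega^k$ to a pure state of $AC_kP_k$. Since $I(B\!:\!C_k)\leq I(B\!:\!C_kP_k)=I(\Psi,\omega_A^k)$, we have $\omega_A^k\rightarrow\rho_*$ and $I(B\!:\!P_k|C_k)\rightarrow0$. By (C) there are channels $\mathcal{R}_k:C_k\rightarrow C_kP_k$ such that
$$
\bigl\|(\Psi\otimes\id)\bigl(\mathcal{R}_k(\omega^k_{AC_k})-\omega^k_{AC_kP_k}\bigr)\bigr\|_1\rightarrow0.
$$
A linear left inverse of $\Psi$ has finite diamond norm, so $\Psi$ can be removed from this relation. Data processing and (A) now give $H(A|C_k)\leq H(A|C_kP_k)+o(1)=-H(\rho_*)+o(1)$. $\square$

\subsection{A single simulated copy}

Fix a rigid channel $\Psi$ and call its output system $O$. Let $\varphi\in\H_{RA}$ be a purification of $\rho_*$ with $d_R=d_A$. Put
$$
J=(\id_R\otimes\Psi)(|\varphi\rangle\langle\varphi|).
$$
Let $Y$ be the projector onto the kernel of $J$. The support of $J$ is the space $\{(I_R\otimes K)\varphi:K\in\mathcal{K}_{\Psi}\}$.

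In the next proposition $S$ stands for everything on the receiver's side other than $O$, and $T$ stands for the environment. The range of $\Pi$ consists of the vectors which the sender can produce.

\begin{property}\label{single}
Suppose that for each $k$ we are given systems $S,T$, a unit vector $\Omega\in\H_{ROST}$ and a projector $\Pi$ on $\H_{OST}$ with $\Pi\Omega=\Omega$. Assume that, as $k\rightarrow\infty$,
\begin{itemize}
\item[\rm(i)] $\|\Omega_{RO}-J\|_1\rightarrow0$ and $I(R\!:\!S|O)_{\Omega}\rightarrow0$;
\item[\rm(ii)] $\|Y\Pi X\Omega\|\rightarrow0$ uniformly over contractions $X$ on $\H_T$.
\end{itemize}
For each $k$ let $z_1$ and $z_2$ be contractions on $\H_{OS}$ and $\H_{ST}$ respectively, with $\Pi z_1\Pi=\Pi z_2\Pi$. Then for every $r\in\B(\H_R)$
$$
\langle\Omega|r\otimes z_1|\Omega\rangle-\langle\Omega|r|\Omega\rangle\langle\Omega|z_1|\Omega\rangle\rightarrow0.
$$
\end{property}

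\emph{Proof.} It suffices to prove convergence along a further subsequence of any subsequence, so we pass to subsequences freely.

Let $\mathfrak{M}$ be the $*$-algebra on $\H_{RO}$ generated by $\B(\H_R)$ and $Y$. Its commutant is $I_R\otimes\mathfrak{C}$, where $\mathfrak{C}$ is spanned by the projectors $P$ with $P\mathcal{K}_{\Psi}\subseteq\mathcal{K}_{\Psi}$. Condition (b) therefore gives
\begin{equation}\label{rig}
J\in\mathfrak{M},\qquad\Psi^*(\mathfrak{C})=\mathbb{C}I_A.
\end{equation}

By (i) and (C) there are channels $\mathcal{R}:O\rightarrow OS$ with $\|\mathcal{R}(J)-\Omega_{ROS}\|_1\rightarrow0$. We may assume that $\Tr_S\circ\mathcal{R}$ converges to a channel $\mathcal{E}$ on $O$. Then $\mathcal{E}(J)=J$.

The Kraus operators $L$ of $\mathcal{E}$ belong to $\mathfrak{C}$, by the usual fixed-point argument (cf.\ \cite{KI2}). Indeed, $\mathcal{E}(J)=J$ gives $YL(I-Y)=0$, whence $\mathcal{E}^*(Y)\leq Y$. Since $\mathcal{E}$ fixes the positive definite operator $I_R\otimes J_O$, equality holds. So $\mathcal{E}^*(I-Y)=I-Y$, which gives $(I-Y)LY=0$.

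Take a Stinespring isometry $\H_O\rightarrow\H_{OSS'}$ of $\mathcal{R}$ with $S'$ large enough. By (B) it is within $o(1)$ of a Stinespring isometry $W:\H_O\rightarrow\H_O\otimes\H_{SS'}$ of $\mathcal{E}$. Let $\Omega_0\in\H_{ROE_0}$ be a minimal purification of $J$. The marginals of $W\Omega_0$ and $\Omega$ on $ROS$ are $o(1)$-close. By Uhlmann's theorem there is an isometry $W':\H_{S'E_0}\rightarrow\H_T$ such that
$$
\|\mathcal{W}\Omega_0-\Omega\|\rightarrow0,\qquad\text{where }\ \mathcal{W}=W'W.
$$
Here we may have to add a direct summand to $\H_T$. The hypotheses are preserved if $\Pi$ and $z_2$ are extended by zero.

The isometry $\mathcal{W}$ satisfies
\begin{equation}\label{inter}
\mathcal{W}x=x\mathcal{W}\quad(x\in\mathfrak{M}),\qquad\mathcal{W}e=(W'eW'^*)\mathcal{W}\quad(e\in\B(\H_{E_0})).
\end{equation}
The operators $\mathcal{W}^*\Pi\mathcal{W}$, $\mathcal{W}^*z_1\mathcal{W}$ and $\mathcal{W}^*z_2\mathcal{W}$ act on the fixed space $\H_{ROE_0}$. We may assume that they converge to operators $\pi$, $\zeta_1$ and $\zeta_2$.

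The operator $\pi$ is Hermitian, commutes with $\B(\H_R)$ and fixes $\Omega_0$. By (ii) and (\ref{inter}) we have $Y\pi e\Omega_0=0$ for all $e\in\B(\H_{E_0})$. The purification is minimal, so the vectors $e\Omega_0$ fill the range of $(I-Y)\otimes I_{E_0}$. Thus $\pi$ commutes with $Y$, and hence with $\mathfrak{M}$. It follows that $\pi x\Omega_0=x\Omega_0$ for $x\in\mathfrak{M}$, that is, $\|(I-\Pi)\mathcal{W}x\Omega_0\|\rightarrow0$. The equality $\Pi z_1\Pi=\Pi z_2\Pi$ now implies
\begin{equation}\label{forms}
\langle x\Omega_0|\zeta_1|x'\Omega_0\rangle=\langle x\Omega_0|\zeta_2|x'\Omega_0\rangle,\qquad x,x'\in\mathfrak{M}.
\end{equation}

The operator $\zeta_2$ commutes with $\mathfrak{M}$ by (\ref{inter}). The operator $\zeta_1=\lim W^*z_1W$ acts on $O$ only; denote it by $b$. Then (\ref{forms}) gives $\Tr\,J[b,x]=0$ for all $x\in\mathfrak{M}$.

Let $b_0$ be the Haar average of $ubu^*$ over the unitaries $u\in\mathfrak{C}$. Then $I_R\otimes b_0\in\mathfrak{M}$. Since $J\in\mathfrak{M}$, we have $\Psi^*(b_0)=\Psi^*(b)$ and $\Tr\,[J,b_0]x=0$ for all $x\in\mathfrak{M}$. Taking $x=[J,b_0]^*$ shows that $b_0$ commutes with $J$, and hence with $Y$. So $b_0\in\mathfrak{C}$, and $\Psi^*(b)$ is a scalar by (\ref{rig}). Therefore
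$$
\Tr\,J(r\otimes b)=\Tr\,J_Rr\cdot\Tr\,J_Ob,
$$
which is the required relation in the limit. $\square$

\section{Simulation of a rigid channel by nearby channels}

Let $\Psi$ be rigid and apply a protocol to the input $\varphi^{\otimes n}$, with reference systems $R_1,\dots,R_n$. If $\omega$ is the final state, we call
$$
\frac1n\sum_{i=1}^n\|\omega_{R_iO_i}-J\|_1
$$
the \emph{error per copy}. It does not exceed the error of the protocol.

\begin{theorem}\label{main}
Let $\Psi:A\rightarrow B$ be a rigid channel. There is $c>0$ with the following property. For every channel $\Phi:A\rightarrow B$ of full rank with $\|\Phi-\Psi\|_{\diamond}\leq c$ there is $\eta_{\Phi}>0$ such that, for all $n$, every $(n,N,m)$-protocol simulating $\Psi$ by $\Phi$ with
$$
N\leq(1+c)n,\qquad m\leq cn
$$
has error per copy at least $\eta_{\Phi}$.

In particular, $C(\Phi\rightarrow\Psi)\leq1/(1+c)$ for all these $\Phi$, and the function $\Phi\mapsto C(\Phi\rightarrow\Psi)$ is discontinuous at $\Psi$.
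\end{theorem}

The proof uses a weak measurement of the input which can be performed on the output of $\Phi$ and equally on its environment. A simulation at rate close to one must leak information about many $R_i$ to this measurement. Propositions \ref{key} and \ref{single} show that it cannot.\smallskip

\emph{Proof.} Suppose the assertion fails for each $c=1/k$. Then there are channels $\Phi=\Phi_k\rightarrow\Psi$ of full rank, each admitting protocols with $N\leq(1+1/k)n$, $m\leq n/k$ and arbitrarily small error per copy. We suppress the index $k$. The symbols $o(1)$ and $o(n)=n\,o(1)$ refer to $k\rightarrow\infty$. Put $C_*=\Cea(\Psi)$.\smallskip

\emph{Step 1: auxiliary channels.} Choose $\tau\in(0,1/k)$ so that $\Phi=(1-\tau)\Phi'+\tau\mathcal{T}_B$ for some channel $\Phi'$. Fix $E$ with $d_E=d_Ad_B$ and take a Stinespring isometry $V':\H_A\rightarrow\H_{BE}$ of $\Phi'$. Along a subsequence $V'$ converges to a Stinespring isometry of $\Psi$, which we use to define $\widehat{\Psi}$. The channel
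\begin{equation}\label{theta}
\Theta(\rho)=(1-\tau)V'\rho V'^*+\tau\mathcal{T}_{BE}(\rho)
\end{equation}
has full rank. Its marginals are $\Phi$ and a channel $\Gamma:A\rightarrow E$ which tends to $\widehat{\Psi}$. Let $V:\H_A\rightarrow\H_{BED}$ be a Stinespring isometry of $\Theta$. By (\ref{dual}) and (A) the channel $\widehat{\Gamma}:A\rightarrow BD$ satisfies
\begin{equation}\label{cea}
\Cea(\widehat{\Gamma})=C_*+o(1).
\end{equation}

Fix a Hermitian operator $e$ on $\H_E$ with $\widehat{\Psi}^*(e)\notin\mathbb{C}I_A$. Since $\Psi^*$ is surjective, the maps $\Phi^*$ have uniformly bounded right inverses for large $k$. After rescaling $e$ we may thus assume that $\|e\|\leq1$ and that $\Phi^*(b)=\Gamma^*(e)$ for some Hermitian contraction $b=b_k$. Let $\mathcal{D}_B$ and $\mathcal{D}_E$ be the measurements with effects $(I\pm b)/2$ and $(I\pm e)/2$, viewed as channels into a classical bit $Z$. Then
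\begin{equation}\label{common}
\mathcal{D}_B\circ\Phi=\mathcal{D}_E\circ\Gamma.
\end{equation}
Call this channel $\Lambda$. It tends to the nonconstant channel $\Lambda_0=\mathcal{D}_E\circ\widehat{\Psi}$. Since $\rho_*>0$, we have $I(\Lambda_0,\rho_*)>0$. As $\rho_*$ is the only maximizer of $I(\Psi,\rho)$, there is $a>0$ such that
\begin{equation}\label{gap}
\Delta(\Phi,\Lambda)=C_*-2a+o(1).
\end{equation}

Let $\kappa=\kappa_k$ be the exponent of Proposition \ref{key} for $\Theta$. We now choose the protocols so that their errors per copy $\eta=\eta_k$ satisfy $\eta\rightarrow0$ and $\eta^{\kappa}\rightarrow0$. Adding idle channel uses, we may assume that $N\geq n$.\smallskip

\emph{Step 2: the memories have small entropy.} Let $M$ be the shared randomness and dilate all local operations to isometries. Given $M$, the state just before the transmission is a pure state of $R^nA^NGF$, where $G$ and $F$ are the memories of Alice and Bob. The systems $R_1,\dots,R_n,M$ are independent.

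Each qubit exchanged before the transmission adds at most $1$ to $H(F|M)$. Each qubit exchanged after it adds at most $2$ to the mutual information between $R^n$ and Bob's systems, given $M$. Hence
\begin{equation}\label{lower}
I(R^n\!:\!B^N|M)\geq I(R^n\!:\!O^n)-2m\geq\sum_iI(R_i\!:\!O_i)-2m=nC_*-o(n).
\end{equation}

Choose $j\in\{1,\dots,N\}$ uniformly at random. Put $A=A_j$ and let $C$ consist of $j$ and $R^nMB_{<j}$. By the chain rule $I(B\!:\!C)\geq N^{-1}I(R^n\!:\!B^N|M)\geq C_*-o(1)$. By (A) this remains true when $B$ is produced from $A$ by $\Psi$ instead of $\Phi$. Data processing and Lemma \ref{opt} give
$$
H(A^N|R^nM)\leq\sum_jH(A_j|R^nMB_{<j})=NH(A|C)\leq-NH(\rho_*)+o(n).
$$
Consequently
$$
H(GF|M)=H(R^nA^N|M)=nH(\rho_*)+H(A^N|R^nM)=o(n).
$$
Together with Lemma \ref{tel} and (\ref{cea}) this yields
\begin{equation}\label{upper}
I(R^n\!:\!B^ND^NGF|M)\leq N\Cea(\widehat{\Gamma})+2H(GF|M)\leq nC_*+o(n).
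\end{equation}

\emph{Step 3: choice of one copy.} Purify the randomness by two further copies $M_1,M_2$ of $M$, and let $\psi$ be the resulting vector before the transmission. The rest of the protocol is a channel from $B^NGFM$ to $O^n$. Let $U:\H_{B^NGFM}\rightarrow\H_{O^nG'}$ be its Stinespring isometry. Put
$$
\Omega=UV_N\psi,\qquad\Pi=UV_NV_N^*U^*.
$$
For each $i$ divide the systems other than $R_iO_i$ into
$$
S_i=O_{\neq i}\,G'D^NM_1R_{<i},\qquad T_i=E^NM_2R_{>i}.
$$
The chain rule and (\ref{upper}) give
\begin{equation}\label{markov}
\sum_iI(R_i\!:\!S_i|O_i)=I(R^n\!:\!B^ND^NGF|M)-\sum_iI(R_i\!:\!O_i)=o(n).
\end{equation}
If instead $\Lambda^{\otimes N}$ is applied to $\psi$, then Lemma \ref{tel}, (\ref{gap}) and (\ref{lower}) give
\begin{equation}\label{leak}
\sum_iI(R_i\!:\!Z^NM_1R_{<i})=I(R^n\!:\!Z^N|M)\geq2an-o(n).
\end{equation}
Each term in (\ref{leak}) is at most $2\log d_A$. So the fraction of terms that are at least $a$ is bounded away from zero. By (\ref{markov}) and Markov's inequality we can choose $i=i_k$ so that, for large $k$,
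\begin{equation}\label{choice}
\|\Omega_{R_iO_i}-J\|_1\leq\sqrt{\eta},\quad I(R_i\!:\!S_i|O_i)=o(1),\quad I(R_i\!:\!Z^NM_1R_{<i})\geq a.
\end{equation}

\emph{Step 4: the contradiction.} We apply Proposition \ref{single} to the systems $R_i,O_i,S_i,T_i$. Condition (i) is contained in (\ref{choice}). Let $Y$ act on $R_iO_i$ and let $X$ be a contraction on $\H_{T_i}$. Proposition \ref{key}, applied to the contraction $YU$ on $\H_{B^NGFMR_i}$, gives
$$
\|Y\Pi X\Omega\|=\|YUV_NV_N^*XV_N\psi\|\leq\|Y\Omega\|^{\kappa}\leq\eta^{\kappa/4}\rightarrow0.
$$
This is condition (ii).

For a contraction $z$ on the space of $Z^NM_1R_{<i}$ put
$$
z_1=U\,(\mathcal{D}_B^{*})^{\otimes N}(z)\,U^*,\qquad z_2=(\mathcal{D}_E^{*})^{\otimes N}(z).
$$
These are contractions on $\H_{O_iS_i}$ and $\H_{S_iT_i}$, and $\Pi z_1\Pi=\Pi z_2\Pi$ by (\ref{common}). By Proposition \ref{single} the covariance of $r$ and $z$ tends to zero, for each $r\in\B(\H_R)$ and any choice of the contractions $z=z_k$.

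Since $d_R$ is fixed, the state of $R_i$ and $Z^NM_1R_{<i}$ is within $o(1)$ in trace norm of the product of its two marginals. By (A) we get $I(R_i\!:\!Z^NM_1R_{<i})\rightarrow0$, contrary to (\ref{choice}). $\square$\medskip

Call $\Psi$ \emph{restorable} if for each $c>0$ all channels sufficiently close to $\Psi$ simulate it, with error vanishing as $n\rightarrow\infty$, by protocols with $N\leq(1+c)n$ and $m\leq cn$.

\begin{corollary}
In the set of channels with $\H_A=\H_B=\mathbb{C}^d$, $d\geq2$, every interior point is restorable, while the restorable boundary points are nowhere dense in the boundary.
\end{corollary}

\emph{Proof.} The second assertion follows from Theorem \ref{main} and Lemma \ref{examples}. The first follows from the interior-point argument of \cite{LS}. Let $\Psi$ have full rank and let $\delta\in(0,1)$. For every $\Phi$ close enough to $\Psi$ there is a channel $\Phi'$ with $\Psi=(1-\delta)\Phi+\delta\Phi'$. The parties mark each input independently with probability $\delta$. Unmarked inputs go through $\Phi$. Marked inputs are sent noiselessly, and Bob applies $\Phi'$ to them. With probability tending to one at most $2\delta n$ inputs are marked. $\square$

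\section{Simulation of extreme channels with free forward classical communication}

In a \emph{one-way $(n,N,m)$-protocol} all $m$ qubits go from Alice to Bob, and Alice may also send an arbitrarily long classical message.

A channel $\Phi$ is \emph{degradable} if $\widehat{\Phi}$ is obtained from it by processing the output, and \emph{antidegradable} if the converse holds. In the first case its quantum capacity is $Q(\Phi)=\frac12\Delta(\Phi,\widehat{\Phi})$ \cite{DS}; in the second $Q(\Phi)=0$. A channel with linearly independent Kraus operators $K_a$ is an extreme point of the set of channels if and only if the operators $K_a^*K_b$ are linearly independent \cite{Choi}.

The squashed entanglement $\Esq(\omega_{RO})$ is the infimum of $\frac12I(R\!:\!O|C)$ over extensions of $\omega_{RO}$. It is at least the distillable entanglement \cite{CW} and is continuous \cite{AF}. For a channel $\Psi$, let $\Esq(\Psi)$ be its maximum over the states obtained by applying $\id_R\otimes\Psi$ to pure states \cite{TGW}.

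\begin{theorem}\label{ext}
Let $\Phi:A\rightarrow B$ be degradable or antidegradable, let $\varepsilon\in(0,1)$ and $\Phi_{\varepsilon}=(1-\varepsilon)\Phi+\varepsilon\mathcal{T}_B$. Let $\Psi$ be an extreme channel. Suppose that $\Phi_{\varepsilon}$ simulates $\Psi$ with vanishing error by a sequence of one-way $(n,N,m)$-protocols with $N\leq sn$ and $m\leq qn$. Then
\begin{equation}\label{ext+}
s\,Q(\Phi)+q\geq\Esq(\Psi).
\end{equation}
\end{theorem}

\emph{Proof.} In this proof $\varphi$ is a minimal purification of an arbitrary positive definite input state of $\Psi$, and $J$, $Y$ are defined from it as in Section 3.2. By continuity of $\Esq$ it suffices to prove (\ref{ext+}) with $\Esq(J)$ on the right.

Let $0<\tau\leq\varepsilon$. Bob can turn $\Phi_{\tau}$ into $\Phi_{\varepsilon}$, so we may assume that the protocols use $\Phi_{\tau}$. Define $\Theta$ by (\ref{theta}), where $V'$ is now a Stinespring isometry of $\Phi$. Its marginals are $\Phi_{\tau}$ and $\Gamma=(1-\tau)\widehat{\Phi}+\tau\mathcal{T}_E$. Choose its Stinespring isometry $V$ so that $D$ records which term of (\ref{theta}) occurred.

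If $\Phi$ is degradable, let $\mathcal{D}_E=\id$. Otherwise let $\mathcal{D}_E$ satisfy $\mathcal{D}_E\circ\widehat{\Phi}=\Phi$. Put $\Lambda=\mathcal{D}_E\circ\Gamma:A\rightarrow Z$. In both cases $\mathcal{D}_E\circ\widehat{\Phi}$ is obtained by processing the output of $\Phi$. Thanks to the record in $D$, the channel $\Lambda$ is then obtained by processing the output of $\widehat{\Gamma}:A\rightarrow BD$. By (\ref{dual}) and (A),
\begin{equation}\label{limit}
\Delta(\widehat{\Gamma},\Lambda)\rightarrow2Q(\Phi)\quad\text{as }\tau\rightarrow0.
\end{equation}

Fix $\tau$ and apply the $n$-th protocol to $\varphi^{\otimes n}$. We include the shared randomness in the classical message $M$. Before the transmission we have a pure state $\psi_n$ of $R^nA^NFMM_1G$. Here $F$ consists of the $m$ qubits, $M_1$ is a copy of $M$, and $G$ contains the environment of the encoder and one more copy of $M$. Let $U$ be a Stinespring isometry of the decoder, which acts on $B^NFM$. Put
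$$
h_i=H(R_i|Z^NM_1R_{<i})+H(R_i|E^NGR_{>i}).
$$
By the chain rule, purity of $V_N\psi_n$ and Lemma \ref{tel},
$$
\sum_ih_i=I(R^n\!:\!B^ND^NF|M)-I(R^n\!:\!Z^N|M)\leq N\Delta(\widehat{\Gamma},\Lambda)+2m.
$$
Choose $i=i_n$ with
\begin{equation}\label{hi}
h_i\leq s\Delta(\widehat{\Gamma},\Lambda)+2q,
\end{equation}
and write $R=R_i$, $O=O_i$, $T=E^NGM_1R_{\neq i}$. We will extract the system $O$ from the input $\psi_n$ with almost no change in the state of $RT$.\smallskip

Let $\H_n$ be the space of all systems of $\psi_n$ other than $R$. Let $\mathbb{H}$ be the Hilbert space ultraproduct of the $\H_n$ along a free ultrafilter; limits in $n$ are taken along this ultrafilter. The vectors $\psi_n$ define a unit vector $\psi\in\H_R\otimes\mathbb{H}$. For $x\in\B(\H_{RO})$ the sequence $V_N^*U^*xUV_N$ defines an operator $\hat{x}$ on $\H_R\otimes\mathbb{H}$. The map $x\mapsto\hat{x}$ is unital and completely positive, it sends $r\otimes o$ to $r\otimes\hat{o}$, and $\langle\psi|\hat{x}|\psi\rangle=\Tr\,Jx$. In particular $\hat{Y}\psi=0$.

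Let $\mathfrak{A}$ be the $*$-algebra on $\mathbb{H}$ generated by all sequences $V_N^*X_nV_N$, where the $X_n$ are uniformly bounded operators on $\H_T$. By Proposition \ref{key} each generator preserves the kernel of $\hat{Y}$. Hence $\hat{Y}$ vanishes on $\mathfrak{A}\psi$.

It follows that for $\xi,\xi'\in\mathfrak{A}\psi$ the functional $x\mapsto\langle\xi|\hat{x}|\xi'\rangle$ depends only on $(I-Y)x(I-Y)$. So it has the form $\sum_{a,b}c_{ab}\langle\varphi|K_a^*xK_b|\varphi\rangle$, where the $K_a$ are linearly independent Kraus operators of $\Psi$. Since $\Psi$ is extreme, such a functional is determined by its restriction to $\B(\H_R)$. For $y\in\mathfrak{A}$ the pairs $(y^*\xi,\xi')$ and $(\xi,y\xi')$ give the same restriction. Therefore
\begin{equation}\label{comm}
\langle\xi|\,r\otimes[y,\hat{o}]\,|\xi'\rangle=0,\qquad r\in\B(\H_R),\ o\in\B(\H_O).
\end{equation}

Let $\mathbb{H}_0$ be the smallest closed subspace of $\mathbb{H}$ with $\mathfrak{A}\psi\subseteq\H_R\otimes\mathbb{H}_0$. It reduces $\mathfrak{A}$, and by (\ref{comm}) the compressions of the operators $\hat{o}$ to $\mathbb{H}_0$ commute with $\mathfrak{A}$. Let $L_{kl}$ be this compression for $o=|k\rangle\langle l|$. The matrix $L=[L_{kl}]$ is positive, and the entries of $\sqrt{L}$ also commute with $\mathfrak{A}$. Thus
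$$
W\xi=\sum_{k,l}|l\rangle_O\otimes|k\rangle_{O'}\otimes(\sqrt{L})_{kl}\,\xi,\qquad\xi\in\mathbb{H}_0,
$$
is an isometry which intertwines $\mathfrak{A}$ and satisfies $W^*|k\rangle\langle l|_O\,W=L_{kl}$.

Represent $W\psi$ by unit vectors $\psi_n'\in\H_{ROO'}\otimes\H_n$. Their marginals on $RO$ converge to $J$. The vectors $W\psi$ and $\psi$ give the same expectations to all operators $r\otimes y$ with $y\in\mathfrak{A}$. Since the sequence $X_n$ is arbitrary, the marginals of $V_N\psi_n'$ and $V_N\psi_n$ on $RT$ are $o(1)$-close in trace norm. As $Z^N$ can be produced from $E^N$, fact (A) shows that $h_i$ changes by $o(1)$ when $\psi_n$ is replaced by $\psi_n'$.

But $Z^N$ can also be produced from $B^ND^N$. So $\psi'_n$ yields a joint state of the four disjoint systems $R$, $O$, $C=Z^NM_1R_{<i}$ and $C'=E^NGR_{>i}$. By weak monotonicity $H(R|C')\geq-H(R|OC)$ in this state. Hence
$$
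h_i\geq I(R\!:\!O|C)-o(1)\geq2\Esq(J)-o(1).
$$
Combining this with (\ref{hi}) and using (\ref{limit}) as $\tau\rightarrow0$, we obtain (\ref{ext+}). $\square$

\begin{corollary}\label{zero}
Let $\Psi$ be the qubit amplitude damping channel with damping probability $\gamma\in[1/2,1)$ and let $\Psi_{\varepsilon}=(1-\varepsilon)\Psi+\varepsilon\mathcal{T}_B$. Then
$$
C(\Psi\rightarrow\Psi)=1,\qquad C(\Psi_{\varepsilon}\rightarrow\Psi)=0\quad\text{for all }\varepsilon\in(0,1).
$$
The second equality remains true with free forward classical communication and $o(n)$ noiseless forward qubits.
\end{corollary}

\emph{Proof.} For the Kraus operators in the proof of Lemma \ref{examples} the four products $K_a^*K_b$ are linearly independent, so $\Psi$ is extreme. Its complement is the amplitude damping channel with parameter $1-\gamma\leq\gamma$, so $\Psi$ is antidegradable. Its Choi state is an entangled two-qubit state and is therefore distillable \cite{HHH}. Hence $\Esq(\Psi)>0$. Theorem \ref{ext} with $\Phi=\Psi$ now requires $q\geq\Esq(\Psi)$ for every finite $s$. $\square$

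\begin{remark}
The proof of Theorem \ref{ext} uses only that the final states of the pairs $R_iO_i$ approach $J$ uniformly in $i$. It does not matter whether Alice has access to $R^n$, so the proof also applies to conversion of states. Let $J$ and $J_{\varepsilon}$ be the Choi states of the channels in Corollary \ref{zero}, with $R$ held by Alice. Suppose that $O(n)$ copies of $J_{\varepsilon}$ and $qn$ ebits are converted to $J^{\otimes n}$, with vanishing error, by local operations and classical communication from Alice to Bob. Then $q\geq\Esq(J)>0$, however small $\varepsilon$ is. Thus the conversion lemma of Schmitt and Sutter \cite[Lemma 2.1]{SS} has no analogue for communication in one prescribed direction, already for two qubits.
\end{remark}

\end{document}
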